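\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\av}{\operatorname{avg}_i}

\begin{document}

\begin{abstract}
We prove a converse theorem for compositional control barrier certificates. We consider $N$ copies of a nonlinear stochastic switched subsystem with a \emph{dwell time}, a compact state set, independent noises and mild continuity properties. The coupling is worst-case and may depend on the state. It ranges over all rewirings of the ports, or over all couplings with a given gain. For every finite horizon, the best bound on the expected fraction of unsafe subsystems that centralized feedback can guarantee for all $N$ \emph{equals} the optimal level of a certificate for one subsystem. The certificate is indexed by a finite Markov chain that is common to all subsystems and ignores their states. The same holds for the exponent of the probability that all subsystems stay safe, if one-step survival always has positive probability. In this sense local switching laws with a common random signal are as good as centralized feedback. The signal cannot be dropped: in an example with $n$ modes, the optimal failure fraction is at most $1/n$, while local laws with private randomness give asymptotically at least $2/3$. Finally, for gain-bounded couplings with memory and positive continuous transition densities, time-invariant certificates without a signal give the exact long-run hazard rate for every $N$.
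\end{abstract}

\title[A Converse Theorem for Compositional Barrier Certificates]{Randomized Compositional Barrier Certificates Are Exact for Large-Scale Stochastic Switched Systems under Worst-Case Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

{\bf Motivations.}
A network of $N$ stochastic switched subsystems has exponentially many modes and a state of dimension proportional to $N$. Dynamic programming for its safety is therefore out of reach. Compositional control barrier certificates avoid this difficulty. One finds a function and a switching law for each subsystem, treats the inputs from its neighbors as disturbances, and combines the local inequalities. Nejati, Soudjani and Zamani~\cite{NSZ20} proposed such a scheme for subsystems with a dwell time, by attaching the mode and a counter to each local state.

These schemes give sufficient conditions only. When the resulting bound is poor, the cause may be the network, the restriction to local switching laws, or the form of the certificate. We therefore ask: \emph{what is the best guarantee that any controller can give uniformly in $N$, and can a certificate for one subsystem prove it?} A local certificate sees the interconnection only through inequalities between inputs and outputs, so its bound holds for every coupling that obeys them. As in converse small-gain theorems, we make the comparison over this class of couplings.

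{\bf Contributions.}
We answer the question exactly for subsystems with compact state and input sets, continuous dynamics and independent noises, whose next state lies on the boundary of the unsafe set with probability zero. The couplings may react to the state. They form any class described by supply rates and having a repair property (Assumption~\ref{as:repair}). Switching wirings and gain-bounded couplings are two such classes.

We first introduce \emph{randomized pseudo-barrier certificates}, in which the local function and its supply rate are indexed by a finite Markov chain. All subsystems observe this chain, and it does not depend on their states. For every $N$, such certificates bound either the expected fraction of unsafe subsystems or the probability that some subsystem becomes unsafe (Theorem~\ref{th:sound}).

The main result, Theorem~\ref{th:main}, is the converse. As $N\to\infty$, the optimal finite-horizon risk over all centralized, history-dependent, randomized controllers converges to the optimal level of a certificate. For the probability that all subsystems stay safe, this is a statement about its exponent, and it requires positive one-step survival probabilities. We impose no small-gain condition, no safety of individual modes and no lower bound on the dwell time. Nearly optimal certificates come from a recursion on one subsystem in which $N$ does not appear.

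Two further results show when the random signal is needed. Without it, certificates and local controllers can lose an arbitrarily large factor (Proposition~\ref{pr:gap}). On the other hand, it is not needed for the long-run hazard rate under gain-bounded couplings with memory, if the transition densities are positive and continuous. In that case time-invariant certificates are exact for each fixed $N$, in the limit of a large initial credit for the coupling (Theorem~\ref{th:stat}).

{\bf Related Work.}
Stochastic barrier certificates were developed in~\cite{PJP07}. Compositional versions use small-gain conditions~\cite{NSZ20,ALZ22} or dissipativity~\cite{LF24}. Converse barrier theorems, such as~\cite{PR05,Xue26}, provide a function of the whole state. Necessity of small-gain conditions and losslessness of the S-procedure are known for linear plants~\cite{MT93,Sha94,PUS00,KS18}, and~\cite{KS18} lists converses for networks as future work. We know of no earlier converse for compositional safety synthesis of nonlinear stochastic subsystems.

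Several ingredients of the proofs are classical. Duality gaps vanish for large separable problems~\cite{AE76}, and Lagrangian relaxation is a standard tool for weakly coupled decision processes~\cite{WW90,AM08}. Those problems have a single optimizer and use deterministic multipliers. Games between large teams are studied in~\cite{GAT24} with access to the mean field, and in~\cite{SSY24} with common randomness. Our recursion on finite families of local functions is modeled on the treatment of concave value functions in partially observed control~\cite{SS73} and in games with incomplete information~\cite{AM95,DeM96}. The proof of Theorem~\ref{th:stat} uses Blackwell's approachability argument~\cite{Bla56}, with a quadratic potential as in~\cite{Nee10}.

\section{Discrete-Time Stochastic Switched Systems}

\subsection{Preliminaries and Notation}
All maps, including strategies, are Borel measurable. For a compact metric space $Z$, the space $C(Z)$ of continuous real functions carries the supremum norm. Bold letters denote $N$-tuples, such as $\bx=(x_1,\dots,x_N)$, and $\av$ stands for $\frac1N\sum_{i=1}^N$. We write $\bar B(\bz)=\av B(z_i)$ and $u_+=\max\{u,0\}$. The set of probability vectors on a finite set $Q$ is $\Delta(Q)$. A function is of class $\mathcal K_\infty$ if it is an increasing homeomorphism of $[0,\infty)$.

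\subsection{Discrete-Time Stochastic Switched Systems}

\begin{definition}
A discrete-time stochastic switched system (dt-SS) has a state set $X$, a finite set of modes $P$, an internal input set $W$, an output map $h$ and an i.i.d.\ noise sequence $\varsigma$. It evolves as
\[
x(k+1)=f_{p(k)}(x(k),w(k),\varsigma(k)),\qquad y(k)=h(x(k)).
\]
We fix an unsafe set $X_1\subset X$, the safe set $S=X\setminus X_1$, a nonempty compact initial set $X_0\subseteq S$ and a horizon $T\ge1$.
\end{definition}

\begin{assumption}\label{as:reg}
The sets $X$ and $W$ are compact metric spaces, $h$ is continuous, and each $f_p$ is continuous in $(x,w)$. The set $X_1$ is open in $X$, and $\PP\{f_p(x,w,\varsigma)\in\partial X_1\}=0$ for all $x,p,w$.
\end{assumption}

Every system with finite $X$ and $W$ satisfies this assumption. The noise may be bounded or degenerate.

\subsection{Augmented Stochastic Switched Systems}
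We encode a dwell time $k_d\ge1$ as in~\cite{NSZ20}, taking $k_d=1$ if there is only one mode. Let $A=P\times\{0,\dots,k_d-1\}$. The allowed successors of $a=(p,l)\in A$ are
\[
\cA(p,l)=\begin{cases}\{(p,l+1)\}, & l<k_d-1,\\ \{(p,l)\}\cup\{(p',0):p'\ne p\}, & l=k_d-1.\end{cases}
\]
We add a flag $b\in\{0,1\}$ that records whether $X_1$ has been visited. From the augmented state $z=(x,a,b)$, a choice $a'\in\cA(a)$ and an input $w$ lead to $z'=(x',a',b')$, where
\[
x'=f_p(x,w,\varsigma),\qquad b'=\max\{b,\one_{X_1}(x')\}.
\]
The augmented initial set is $Z_0=X_0\times(P\times\{0\})\times\{0\}$.

\subsection{Interconnections}
A network consists of $N$ copies of the augmented system with independent noises. Finitely many types of subsystems can be included by storing the type in the state.

\begin{definition}\label{def:class}
Let $\cR\subset C(X\times W)$ be compact and convex, with $0\in\cR$. The \emph{violation} and the set of \emph{admissible inputs} are
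\[
v(\bx,\bw)=\max_{r\in\cR}\av r(x_i,w_i),\qquad \cW(\bx)=\{\bw\in W^N: v(\bx,\bw)=0\}.
\]
We call $\cR$ a \emph{coupling class} if $\cW(\bx)\neq\emptyset$ for all $N$ and $\bx$. The nonnegative multiples of elements of $\cR$ are its \emph{supply rates}.
\end{definition}

Thus $v\ge0$, and $\sum_i r(x_i,w_i)\le0$ for every supply rate $r$ and every admissible input. Two classes are of main interest.

\emph{Switching wirings.} Let $h=(h_1,\dots,h_m)$, where $h_j$ takes values in a compact metric space $Y_j$, and let $W=\prod_jY_j$ with the sum metric. Let $\cR$ consist of the functions
\[
\textstyle\sum_{j=1}^m\big(\rho_j(w^j)-\rho_j(h_j(x))\big),\qquad \rho_j:Y_j\to\R\ \text{ $1$-Lipschitz}.
\]
The admissible inputs are those of the form $w_i^j=h_j(x_{\sigma_j(i)})$, with permutations $\sigma_1,\dots,\sigma_m$ (Proposition~\ref{pr:classes}). Rings and tori are constant wirings of this form.

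\emph{Gain-bounded couplings.} Let inputs and outputs be vectors, let $0\in W$, and let $\rho,\alpha\in\mathcal K_\infty$. Put
\begin{equation}\label{eq:gain}
r_0(x,w)=\rho(\|w\|)-\alpha(\|h(x)\|),\qquad \cR=\{tr_0:0\le t\le1\}.
\end{equation}
The admissible inputs are those with $\sum_i\rho(\|w_i\|)\le\sum_i\alpha(\|y_i\|)$.

At each time $k$, three things happen in order.
\begin{enumerate}
\item The \emph{controller} makes a fresh random draw. Knowing the whole history, it selects $a_i(k+1)\in\cA(a_i(k))$ for every $i$.
\item The \emph{coupling} sees everything that has happened so far, including this selection, and chooses $\bw(k)\in\cW(\bx(k))$.
\item The noises $\varsigma_i(k)$ are drawn, independently of the past.
\end{enumerate}
We measure safety by either of two criteria:
\[
J^{\rm mean}=\E\big[\av b_i(T)\big],\qquad J^{\rm joint}=-\frac1N\ln\PP\{b_i(T)=0\text{ for all }i\}.
\]
For the \emph{mean risk} we put $Z=X\times A\times\{0,1\}$. For the \emph{joint risk} we put $Z=S\times A\times\{0\}$, and we always assume
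\begin{equation}\label{eq:pos}
\PP\{f_p(x,w,\varsigma)\in S\}>0\qquad\forall x\in S,\ p\in P,\ w\in W.
\end{equation}
For either criterion $J$, the optimal centralized risks from $\bz\in Z^N$ and from the initial set are
\[
V_N(\bz)=\inf_{\text{controllers}}\ \sup_{\text{couplings}}J,\qquad \delta_N=\sup_{\bz\in Z_0^N}V_N(\bz).
\]
The best guarantee that holds at every size is $\sup_N\delta_N$.

\section{Randomized Pseudo-Barrier Certificates}

Let $D=\{(z,a'):z=(x,a,b)\in Z,\ a'\in\cA(a)\}$. For $B\in C(Z)$, $\zeta=(z,a')\in D$ and $w\in W$, define
\[
\cE B(\zeta,w)=\begin{cases}\E[B(z')] & \text{for the mean risk},\\ -\ln\E\big[\one_S(x')e^{-B(z')}\big] & \text{for the joint risk}.\end{cases}
\]
Along a convergent sequence of pairs $(\zeta,w)$, the successors $x'$ converge for every value of the noise. The indicators converge almost surely, by Assumption~\ref{as:reg}. Dominated convergence and~\eqref{eq:pos} therefore give $\cE B\in C(D\times W)$.

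\begin{definition}\label{def:rpbc}
A \emph{randomized pseudo-barrier certificate} (RPBC) consists of
\begin{itemize}
\item finite sets $Q_0,\dots,Q_T$, an initial law $\mu\in\Delta(Q_0)$, and transition laws $\theta_{k,s}\in\Delta(Q_{k+1})$ for $k<T$ and $s\in Q_k$;
\item functions $B_{k,s}\in C(Z)$ for $k\le T$, and supply rates $r_{k,s}$ for $k<T$, where $s\in Q_k$.
\end{itemize}
We require that $B_{T,s}(z)\ge b$ for all $s$ and $z=(x,a,b)\in Z$. We also require that, for all $k<T$, $s\in Q_k$ and $z\in Z$, there is $a'\in\cA(a)$ such that, for all $w\in W$,
\begin{equation}\label{eq:drift}
\sum_{s'\in Q_{k+1}}\theta_{k,s}(s')\,\cE B_{k+1,s'}((z,a'),w)\le B_{k,s}(z)+r_{k,s}(x,w).
\end{equation}
The \emph{level} of the RPBC is $\gamma=\max_{z\in Z_0}\sum_s\mu(s)B_{0,s}(z)$. The infimum of all levels is denoted by $\gamma^*$.
\end{definition}

An RPBC defines a controller as follows. A Markov chain $s(k)\in Q_k$ with laws $\mu$ and $\theta_{k,s}$ is generated independently of the noises, and $s(k)$ is revealed at the start of step $k$. Subsystem $i$ then selects the first $a'$, in a fixed ordering of $A$, that satisfies~\eqref{eq:drift} for $(k,s(k),z_i(k))$ and all $w$. The subsystems exchange no information for this purpose. The coupling may observe the current value of the signal, but not its future values.

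\begin{theorem}\label{th:sound}
Let Assumption~\ref{as:reg} hold. For every $N\ge1$, every initial state $\bz\in Z^N$ and every coupling, the controller of an RPBC achieves
\[
J\le\sum_{s\in Q_0}\mu(s)\bar B_{0,s}(\bz).
\]
In particular, $V_N(\bz)\le\min_s\bar B_{0,s}(\bz)$ and $\delta_N\le\gamma^*$.
\end{theorem}

All proofs are collected in the Appendix. From $Z_0^N$, a mean certificate of level $\gamma$ bounds the expected number of failed subsystems by $N\gamma$. A joint certificate shows that all subsystems stay safe with probability at least $e^{-N\gamma}$.

\begin{remark}
A useful bound on the probability that \emph{all} subsystems stay safe must in general depend on $N$. The size-free composition rule of~\cite[Theorem 4.5]{NSZ20} bounds an expected maximum by a maximum of expectations, and does not hold as stated. For uncoupled subsystems with i.i.d.\ Bernoulli$(\psi)$ states and $B_i(x)=x$, the expectation of $\max_iB_i$ after one step from zero is $1-(1-\psi)^N$, while the rule asserts that it is at most $\psi$. We do not use that rule.
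\end{remark}

\section{Exactness of the Compositional Construction}

The converse needs one property of the coupling class: in a large network, a nearly admissible input must be close to an admissible one.

\begin{assumption}\label{as:repair}
For every $\kappa>0$ there are $\eta>0$ and $N_1$ with the following property. If $N\ge N_1$ and $v(\bx,\bw)\le\eta$, then some $\tilde\bw\in\cW(\bx)$ satisfies $\av\dist(w_i,\tilde w_i)\le\kappa$.
\end{assumption}

\begin{proposition}\label{pr:classes}
Switching wirings and gain-bounded couplings are coupling classes, have the admissible inputs described in Section~2.4, and satisfy Assumption~\ref{as:repair}.
\end{proposition}

We can now state the main result.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:reg} and~\ref{as:repair} hold. Consider the mean risk, or the joint risk under~\eqref{eq:pos}, with any dwell time $k_d$ and any horizon $T$.
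\begin{enumerate}
\item[(i)] For every $\varepsilon>0$ there are an RPBC and an integer $N_0$ such that, for all $N\ge N_0$ and all $\bz\in Z^N$,
\[
\min_{s\in Q_0}\bar B_{0,s}(\bz)-\varepsilon\ \le\ V_N(\bz)\ \le\ \min_{s\in Q_0}\bar B_{0,s}(\bz).
\]
\item[(ii)] The optimal centralized risk satisfies
\[
\lim_{N\to\infty}\delta_N=\sup_{N\ge1}\delta_N=\gamma^*.
\]
\end{enumerate}
\end{theorem}

Hence centralized controllers can guarantee the bound $\delta$ at every size, up to an arbitrarily small error, if and only if for every $\varepsilon>0$ there is an RPBC of level at most $\delta+\varepsilon$. The centralized controllers may be redesigned for each $N$ and each initial state. The RPBC gives one local law for all of them.

Part~(i) also explains why a signal that ignores the state can replace global feedback. Up to $\varepsilon$, the optimal risk is a minimum of linear functions of the empirical distribution of the states, and so it is concave in that distribution. A centralized controller reacts to the distribution by selecting the best linear piece. The coupling anticipates this when it shapes the distribution. By the minimax theorem, selecting the piece at random is then equally good.

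\begin{remark}\label{rm:groups}
Part~(ii) does not rely on long-range couplings. Split a large network into groups with sizes in $[N_0,2N_0)$, and use in each group the initial states and the coupling from the proof. The estimates~\eqref{eq:mean} and~\eqref{eq:joint} below are conditional on the whole history, so they add, respectively multiply, over the groups. Couplings that act within groups of bounded size thus force a risk of at least $\gamma^*-2\varepsilon$.
\end{remark}

\begin{remark}
If there is only one mode, the signal is not needed for the mean risk. Condition~\eqref{eq:drift} is then linear in the functions and supply rates, and averaging over the law of $s(k)$ gives a certificate of the same level with $|Q_k|=1$.
\end{remark}

\section{Construction of RPBC}\label{sec:construct}

The certificate in Theorem~\ref{th:main} is built backward in time. Each step is given by the next lemma, which is a lossless S-procedure for several objectives at once.

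\begin{lemma}\label{lm:step}
Let Assumptions~\ref{as:reg} and~\ref{as:repair} hold. Let $(c_j)_{j\in Q'}$ be a finite family in $C(D\times W)$, and let $\varepsilon_0>0$. There are a finite set $Q$, laws $\theta_s\in\Delta(Q')$ and supply rates $r_s$ for $s\in Q$, and an integer $N_2$, with the following property. The functions
\begin{equation}\label{eq:rec}
G_s(z)=\min_{a'\in\cA(a)}\ \max_{w\in W}\Big\{\sum_{j\in Q'}\theta_s(j)\,c_j((z,a'),w)-r_s(x,w)\Big\}
\end{equation}
are continuous, and for all $N\ge N_2$ and all $\zeta_i=(z_i,a_i')\in D$,
\begin{equation}\label{eq:step}
\max_{\bw\in\cW(\bx)}\ \min_{j\in Q'}\ \av c_j(\zeta_i,w_i)\ \ge\ \min_{s\in Q}\bar G_s(\bz)-3\varepsilon_0 .
\end{equation}
\end{lemma}

Start with a singleton $Q_T$ and $B_{T,s}(z)=b$. For $k=T-1,\dots,0$, apply the lemma to $Q'=Q_{k+1}$ and $c_j=\cE B_{k+1,j}$. Then set $Q_k=Q$, $\theta_{k,s}=\theta_s$, $r_{k,s}=r_s$ and $B_{k,s}=G_s$. Condition~\eqref{eq:drift} holds by~\eqref{eq:rec}. Finally, choose $\mu$ to minimize the level.

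The pairs $(\theta_s,r_s)$ come from a finite net of a compact set, which the proof specifies. The recursion involves only one subsystem, and $N$ does not enter it. We claim no polynomial bound on its cost in terms of $T$ or $1/\varepsilon_0$.

\section{Time-Invariant Certificates}

We next consider the joint risk over long horizons, for gain-bounded couplings that have memory. With $r_0$ as in~\eqref{eq:gain}, a coupling has \emph{credit} $e_0\ge0$ if it may choose any inputs in $W^N$ that keep
\[
e(k)=e_0-\sum_{t<k}\sum_{i=1}^Nr_0(x_i(t),w_i(t))
\]
nonnegative for all $k$. This is the usual description of a causal operator by a gain and a bias.

\begin{assumption}\label{as:dens}
There are a probability measure $\nu$ on $S$ and a positive continuous function $\tau$ on $S\times S\times P\times W$ such that
\[
\PP\{f_p(x,w,\varsigma)\in C\}=\int_C\tau(x',x,p,w)\,\nu(dx')
\]
for all $x\in S$, $p\in P$, $w\in W$ and Borel sets $C\subseteq S$.
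\end{assumption}

\begin{definition}
A \emph{stationary certificate of rate $\psi$} is a nonnegative function $B\in C(Z)$ together with a constant $\lambda\ge0$, such that for every $z\in Z$ there is $a'\in\cA(a)$ with
\[
\cE B((z,a'),w)\le B(z)+\lambda r_0(x,w)+\psi\qquad\forall w\in W.
\]
Here $Z$ and $\cE$ are those of the joint risk. The infimum of all rates is denoted by $\psi^*$.
\end{definition}

Such a certificate gives a deterministic, time-invariant local switching law.

\begin{theorem}\label{th:stat}
Let Assumptions~\ref{as:reg} and~\ref{as:dens} hold, and fix any $N\ge1$. Let $\mathsf S_T$ be the event that all subsystems are safe up to time $T$.
\begin{enumerate}
\item[(i)] The law of a stationary certificate of rate $\psi$ achieves
\[
\PP(\mathsf S_T)\ge\exp\big(-N\bar B(\bz)-\lambda e_0-NT\psi\big)
\]
for all $T$, all initial states $\bz\in Z^N$ and all couplings with credit $e_0$.
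\item[(ii)] For every $\psi<\psi^*$ there are $e_0$, an integer $L$ and a coupling with credit $e_0$ such that
\[
\PP(\mathsf S_T)\le\exp\big(-N\psi L\lfloor T/L\rfloor\big)
\]
for all $T$, all initial states and all centralized controllers.
\end{enumerate}
\end{theorem}

Thus the optimal exponential decay rate of the safety probability tends to $N\psi^*$ as $e_0\to\infty$, for every size of the network.

\section{Case Study}

\subsection{Room Temperature Network}
Each room in the first example of~\cite{NSZ20} has seven heater modes, and its next temperature is an affine function of its own temperature and those of its two neighbors, plus noise. Take the noise to be Gaussian, saturate the state to $X=[1,50]$, and let $S=[17,23]$. Then Assumption~\ref{as:reg} and condition~\eqref{eq:pos} hold. The circular building is a constant wiring with two ports.

For any dwell time, Theorem~\ref{th:sound} gives bounds for this ring with any number of rooms. By Theorem~\ref{th:main}, no controller improves on the optimal such bound for all sizes and all switching wirings. The certificates depend on one temperature, the mode, the counter, the flag, the time and the signal. We do not compute them numerically here.

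\subsection{A Network That Needs the Common Signal}
Let the modes $P=\{1,\dots,n\}$, $n\ge2$, represent channels. Each subsystem starts with one jammed channel. It must avoid that channel and then agree with its neighbor.

Formally, take $k_d=1$, $T=3$, $X=\{0,1,2,3,\dagger\}\times P$, $X_0=\{0\}\times P$ and $X_1=\{\dagger\}\times P$. There is one port, with $h(t,j)=j$ and $W=P$, and the couplings are the switching wirings. The transitions in mode $p$ are
\[
(0,j)\mapsto(1,j),\qquad
(1,j)\mapsto\begin{cases}(2,p),&p\ne j,\\(\dagger,p),&p=j,\end{cases}\qquad
(2,j)\mapsto\begin{cases}(3,j),&w=j,\\(\dagger,j),&w\ne j,\end{cases}
\]
and the other states are absorbing. A subsystem that starts at $(0,j_i)$ stays safe if and only if $p_i(1)\ne j_i$ and $w_i(2)=p_i(1)$.

\begin{proposition}\label{pr:gap}
For the mean risk, $\gamma^*\le1/n$. Suppose instead that each $p_i(1)$ is chosen from $z_i(0)$, $i$, $N$ and private random draws, independent across subsystems. Then the worst-case mean risk over $Z_0^N$ has lower limit at least $2/3$ as $N\to\infty$. In particular, every RPBC with $|Q_k|=1$ for all $k$ has level at least $2/3$.
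\end{proposition}

With a common signal, the bound $1/n$ is achieved by drawing one channel uniformly at random for all subsystems.

\section{Discussion}
Under Assumptions~\ref{as:reg} and~\ref{as:repair}, compositional certificates with a common random signal prove the optimal size-independent safety guarantee over a coupling class, even against centralized controllers. Better uniform bounds therefore require more information about the interconnection. A more elaborate controller or certificate cannot provide them.

The converse concerns classes of couplings that react to the state. For one known, constant wiring our bounds remain valid, but they need not be optimal. Theorem~\ref{th:main} is asymptotic in $N$, and we have not estimated $N_0$. Theorem~\ref{th:stat} holds for each $N$, but is asymptotic in the horizon and the credit. Bounds on $N_0$ and on the number of signal values are natural next questions.

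\section{Appendix}

We use two standard facts. First, a continuous function that is affine in each of two variables, ranging over compact convex sets, has equal min-max and max-min values~\cite{Sio58}. Second, a continuous function on a closed subset of a product of compact metric spaces has a Borel maximizer over the nonempty sections~\cite[Proposition 7.33]{BS78}.

We write $H_k$ for the history up to and including the choice of $\bw(k)$. We also write $\zeta_i=(z_i(k),a_i(k+1))$, and $\mathsf S_k$ for the event that all flags are zero at time $k$.

\begin{proof}\textbf{(Theorem~\ref{th:sound})}
Let $s=s(k)$. Sum~\eqref{eq:drift} over the subsystems and use $\sum_ir_{k,s}(x_i,w_i)\le0$. This gives
\begin{equation}\label{eq:sum}
\sum_{s'}\theta_{k,s}(s')\sum_i\cE B_{k+1,s'}(\zeta_i,w_i(k))\le N\bar B_{k,s}(\bz(k)).
\end{equation}
Given $H_k$, the signal $s(k+1)$ and the noises $\varsigma_i(k)$ are mutually independent.

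For the mean risk, \eqref{eq:sum} says that $\bar B_{k,s(k)}(\bz(k))$ is a supermartingale. Its final value is at least $\av b_i(T)$, which proves the bound.

For the joint risk, let $M_k=\exp(-N\bar B_{k,s(k)}(\bz(k)))$ on $\mathsf S_k$, and $M_k=0$ otherwise. After a failure the controller may act arbitrarily. On $\mathsf S_k$, independence, Jensen's inequality and~\eqref{eq:sum} give
\[
\E[M_{k+1}\mid H_k]=\sum_{s'}\theta_{k,s}(s')\exp\Big(-\sum_i\cE B_{k+1,s'}(\zeta_i,w_i(k))\Big)\ge M_k.
\]
Since $B_{T,s}\ge0$, we get $\PP(\mathsf S_T)\ge\E M_T\ge\E M_0$. By Jensen's inequality, $\E M_0\ge\exp(-N\sum_s\mu(s)\bar B_{0,s}(\bz))$.

Replacing $\mu$ by a point mass gives $V_N\le\min_s\bar B_{0,s}$. For $\bz\in Z_0^N$ the bound is at most the level, so $\delta_N\le\gamma^*$.
\end{proof}

\begin{proof}\textbf{(Proposition~\ref{pr:classes})}
For wirings, $\cR$ is convex and contains $0$. It is compact by the Arzel\`a--Ascoli theorem, because constants added to $\rho_j$ cancel. The Kantorovich--Rubinstein duality and Birkhoff's theorem~\cite{Vil03}, applied to each port, give
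\[
v(\bx,\bw)=\min_{\sigma_1,\dots,\sigma_m}\av\sum_{j=1}^m\dist\big(w_i^j,h_j(x_{\sigma_j(i)})\big).
\]
This identifies $\cW(\bx)$ and proves Assumption~\ref{as:repair} with $\eta=\kappa$.

For gain-bounded couplings, the description of $\cW(\bx)$ is immediate, and the zero input is admissible. Suppose that $v(\bx,\bw)\le\eta$. First set to zero all inputs with $\rho(\|w_i\|)<\sqrt\eta$. Then set further nonzero inputs to zero, one at a time, until the input is admissible. Each step of the second kind lowers $\sum_i\rho(\|w_i\|)$ by at least $\sqrt\eta$, so there are at most $\sqrt\eta N+1$ such steps. The average displacement is at most
\[
\rho^{-1}(\sqrt\eta)+(\sqrt\eta+1/N)\max_{w\in W}\|w\|,
\]
which is below $\kappa$ for small $\eta$ and large $N$.
\end{proof}

The next lemma says that the minimax equality holds approximately in pure strategies when the population is large.

\begin{lemma}\label{lm:minimax}
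Let $D'$ and $W'$ be nonempty compact metric spaces, and let $\cG\subset C(D'\times W')$ be nonempty, compact and convex. For every $\varepsilon_0>0$ there is $N_3$ such that, for all $N\ge N_3$ and all $\zeta_1,\dots,\zeta_N\in D'$, some $\bw\in(W')^N$ satisfies
\[
\min_{g\in\cG}\av g(\zeta_i,w_i)\ge\min_{g\in\cG}\av\max_{w\in W'}g(\zeta_i,w)-\varepsilon_0 .
\]
\end{lemma}

\begin{proof}
For probability measures $\pi_1,\dots,\pi_N$ on $W'$, put $F(\pi,g)=\av\int g(\zeta_i,w)\,\pi_i(dw)$. By the minimax theorem, with the weak topology on measures, there is $\pi$ such that
\[
\min_gF(\pi,g)=\min_g\av\max_wg(\zeta_i,w).
\]
Let $g_1,\dots,g_n\in\cG$ be an $\varepsilon_0/3$-net, and let $C$ bound the norms of the elements of $\cG$. Draw $w_i\sim\pi_i$ independently. Each variable $\xi_j=\av g_j(\zeta_i,w_i)-F(\pi,g_j)$ has mean zero and variance at most $C^2/N$. Hence
\begin{equation}\label{eq:var}
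\E\max_j|\xi_j|\le\Big(\sum_j\E\xi_j^2\Big)^{1/2}\le C\sqrt{n/N}.
\end{equation}
For $N\ge9C^2n/\varepsilon_0^2$, some outcome has $\max_j|\xi_j|\le\varepsilon_0/3$. For this outcome, $\av g(\zeta_i,w_i)\ge F(\pi,g)-\varepsilon_0$ for every $g\in\cG$.
\end{proof}

\begin{proof}\textbf{(Lemma~\ref{lm:step})}
Let $C$ bound all $|c_j|$. By uniform continuity there is $C'>0$ such that
\[
|c_j(\zeta,w)-c_j(\zeta,\tilde w)|\le\varepsilon_0/2+C'\dist(w,\tilde w)
\]
for all arguments. Take $\eta$ and $N_1$ from Assumption~\ref{as:repair} for $\kappa=\varepsilon_0/(2C')$, and put $\Lambda=(2C+\varepsilon_0)/\eta$. The family
\[
\cG=\Big\{\sum_j\theta(j)c_j-\Lambda r:\ \theta\in\Delta(Q'),\ r\in\cR\Big\}\subset C(D\times W)
\]
is compact and convex. For $g\in\cG$, let $G_g(z)=\min_{a'\in\cA(a)}\max_wg((z,a'),w)$. This function is continuous, and $\|G_g-G_{\tilde g}\|\le\|g-\tilde g\|$. Choose a finite $\varepsilon_0$-net $(g_s)_{s\in Q}$ in $\cG$. It defines the laws $\theta_s$, the supply rates $r_s\in\Lambda\cR$ and the functions $G_s=G_{g_s}$.

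Let $N\ge N_2=\max\{N_1,N_3\}$, where $N_3$ comes from Lemma~\ref{lm:minimax}. Given $\zeta_1,\dots,\zeta_N$, put
\[
M=\min_{g\in\cG}\av\max_wg(\zeta_i,w).
\]
We have two lower bounds on $M$. Since $\max_wg(\zeta_i,w)\ge G_g(z_i)$ for every choice of $a_i'$,
\begin{equation}\label{eq:M}
M\ge\min_{s\in Q}\bar G_s(\bz)-\varepsilon_0.
\end{equation}
Evaluating each $g$ at an admissible input, which exists by Definition~\ref{def:class}, gives $M\ge-C$.

Lemma~\ref{lm:minimax} provides $\bw$ with
\begin{equation}\label{eq:pen}
\min_j\av c_j(\zeta_i,w_i)-\Lambda\,v(\bx,\bw)\ge M-\varepsilon_0 .
\end{equation}
It follows that $\Lambda v(\bx,\bw)\le2C+\varepsilon_0$, that is, $v(\bx,\bw)\le\eta$. So some $\tilde\bw\in\cW(\bx)$ is within average distance $\kappa$ of $\bw$. Replacing $\bw$ by $\tilde\bw$ changes each average of $c_j$ by at most $\varepsilon_0$. As $v\ge0$, inequality~\eqref{eq:pen} gives
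\[
\min_j\av c_j(\zeta_i,\tilde w_i)\ge M-2\varepsilon_0.
\]
Together with~\eqref{eq:M}, this proves~\eqref{eq:step}.
\end{proof}

\begin{proof}\textbf{(Theorem~\ref{th:main})}
Run the recursion of Section~\ref{sec:construct} with $\varepsilon_0=\varepsilon/(4T)$. The upper bound in~(i) is Theorem~\ref{th:sound}. For the lower bound, put
\[
\Phi_k(\bz)=\min_{s\in Q_k}\bar B_{k,s}(\bz),\qquad n=\max_k|Q_k|,\qquad C=\max_{k,s}\|B_{k,s}\|.
\]
Choose $N_0$ larger than the $T$ integers $N_2$ from Lemma~\ref{lm:step}, and such that $C\sqrt{n/N_0}\le\varepsilon_0$ and $\ln n\le\varepsilon_0N_0$.

Let $N\ge N_0$, and fix any controller. At time $k$, let the coupling choose a Borel maximizer of the left side of~\eqref{eq:step}, with $c_j=\cE B_{k+1,j}$. Such a maximizer exists because the graph of $\cW$ is closed. Then
\begin{equation}\label{eq:adv}
\av\cE B_{k+1,j}(\zeta_i,w_i(k))\ge\Phi_k(\bz(k))-3\varepsilon_0\qquad\forall j\in Q_{k+1}.
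\end{equation}

Consider first the mean risk. Given $H_k$, the states $z_i(k+1)$ are independent. So $\bar B_{k+1,j}(\bz(k+1))$ has conditional variance at most $C^2/N$, and its conditional mean is the left side of~\eqref{eq:adv}. The estimate~\eqref{eq:var} gives
\begin{equation}\label{eq:mean}
\E[\Phi_{k+1}(\bz(k+1))\mid H_k]\ge\Phi_k(\bz(k))-4\varepsilon_0 .
\end{equation}
Since $\Phi_T(\bz(T))=\av b_i(T)$, iteration yields $J^{\rm mean}\ge\Phi_0(\bz(0))-\varepsilon$.

Consider now the joint risk. We have $e^{-N\Phi_{k+1}}\le\sum_je^{-N\bar B_{k+1,j}}$. On $\mathsf S_k$, independence and~\eqref{eq:adv} give
\begin{align}\label{eq:joint}
\E\big[\one_{\mathsf S_{k+1}}e^{-N\Phi_{k+1}(\bz(k+1))}\mid H_k\big]
&\le\sum_j\exp\Big(-\sum_i\cE B_{k+1,j}(\zeta_i,w_i(k))\Big)\\
&\le\exp\big(-N(\Phi_k(\bz(k))-4\varepsilon_0)\big).\notag
\end{align}
Here $\Phi_T=0$, so $\PP(\mathsf S_T)\le\exp(-N(\Phi_0(\bz(0))-\varepsilon))$. The controller was arbitrary, and (i) follows for both criteria.

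For~(ii), apply Lemma~\ref{lm:minimax} with $D'$ a single point, $W'=Z_0$, and $\cG$ the convex hull of the restrictions of the functions $B_{0,s}$ to $Z_0$. After enlarging $N_0$, for each $N\ge N_0$ we obtain $\bz\in Z_0^N$ with
\[
\Phi_0(\bz)\ge\min_{\mu\in\Delta(Q_0)}\max_{z\in Z_0}\sum_s\mu(s)B_{0,s}(z)-\varepsilon\ge\gamma^*-\varepsilon .
\]
By~(i), $\delta_N\ge\gamma^*-2\varepsilon$ for all $N\ge N_0$. Theorem~\ref{th:sound} gives $\delta_N\le\gamma^*$ for all $N$, and $\varepsilon$ was arbitrary.
\end{proof}

\begin{proof}\textbf{(Theorem~\ref{th:stat})}
For~(i), the certificate inequality and independence show that
\[
M_k=\one_{\mathsf S_k}\exp\big(-N\bar B(\bz(k))+\lambda(e_0-e(k))+Nk\psi\big)
\]
is a submartingale. Since $B\ge0$ and $e(T)\ge0$, we have $M_T\le\one_{\mathsf S_T}e^{\lambda e_0+NT\psi}$. Taking expectations proves~(i).

For~(ii), let $\varepsilon=(\psi^*-\psi)/3$. Define an operator on $C(Z)$ by
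\[
\cT_\lambda B(z)=\min_{a'\in\cA(a)}\max_{w\in W}\{\cE B((z,a'),w)-\lambda r_0(x,w)\}.
\]
It is monotone and commutes with the addition of constants.

\emph{Step 1: for large $\lambda$, the zero input is nearly optimal.} Let
\[
\omega(w)=\max_{x',x,p}|\ln\tau(x',x,p,w)-\ln\tau(x',x,p,0)|.
\]
This function is continuous and vanishes at $0$. So there is $\bar\lambda>0$ with $\omega(w)\le\varepsilon+\bar\lambda\rho(\|w\|)$ on $W$. We also have $\cE B(\zeta,w)-\cE B(\zeta,0)\le\omega(w)$ for every $B$. Hence, for $\lambda\ge\bar\lambda$, the input $w=0$ attains the inner maximum in $\cT_\lambda B$ up to $\varepsilon$.

\emph{Step 2: there is $L$ such that}
\begin{equation}\label{eq:block}
\cT_\lambda^L0\ge L(\psi^*-\varepsilon)\quad\text{on }Z,\qquad\forall\lambda\in[0,\bar\lambda+1].
\end{equation}
Put $m_a(B)=-\ln\int e^{-B(x',a,0)}\nu(dx')$ and $K=\max|\ln\tau|+(\bar\lambda+1)\max|r_0|$. Both $\cT_\lambda B(x,a,0)$ and $m_a(\cT_\lambda B)$ are within $K$ of $\min_{a'\in\cA(a)}m_{a'}(B)$.

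Any two elements of $A$ are joined by an allowed path of length exactly $R=3k_d$. Indeed, at most two switches are needed, and the path can wait as long as required at $l=k_d-1$. Iterating the last estimate shows that $\cT_\lambda^RB$ is everywhere within $RK$ of $\min_{a\in A}m_a(B)$. Thus the oscillation of $\cT_\lambda^L0$ is at most $2RK$ for all $L\ge R$. Fix $L\ge R$ with $2RK\le\varepsilon L$.

Let $\hat\psi=\frac1L\max_z\cT_\lambda^L0(z)$ and $\hat B=\min_{0\le j<L}(\cT_\lambda^j0-j\hat\psi)$. Since $\cT_\lambda^L0-L\hat\psi\le0$, monotonicity gives
\[
\cT_\lambda\hat B\le\hat\psi+\min_{1\le j\le L}(\cT_\lambda^j0-j\hat\psi)\le\hat\psi+\hat B.
\]
After adding a constant, $\hat B$ is a stationary certificate of rate $\hat\psi$. So $\hat\psi\ge\psi^*$, and the bound on the oscillation gives~\eqref{eq:block}.

\emph{Step 3: the coupling.} Put
\[
\ell=1+NL\max|r_0|,\qquad \eta=\min\{1/\ell,\ 2\varepsilon NL/\ell^2\},\qquad e_0=(\bar\lambda+1)/\eta.
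\]
Divide time into blocks of length $L$. At the start of a block with credit $e\ge0$, set $\lambda=\eta(e_0-e)_+\in[0,\bar\lambda+1]$. There are two cases.
\begin{itemize}
\item If $\lambda\ge\bar\lambda$, use zero inputs throughout the block. The credit does not decrease.
\item If $\lambda<\bar\lambda$, then $e>1/\eta\ge\ell$, so the credit cannot run out during the block. At step $t=0,\dots,L-1$ of the block, let $w_i$ maximize $\cE(\cT_\lambda^{L-1-t}0)(\zeta_i,w)-\lambda r_0(x_i,w)$.
\end{itemize}
After a failure, use zero inputs. This defines a coupling with credit $e_0$.

In both cases, by Step~1 in the first, and for any choice of the controller,
\[
\cE(\cT_\lambda^{L-1-t}0)(\zeta_i,w_i)-\lambda r_0(x_i,w_i)\ge\cT_\lambda^{L-t}0(z_i)-\varepsilon .
\]
Let $u$ be the sum of $r_0(x_i,w_i)$ over all subsystems and all steps of the block $[k,k+L)$. Exponentiate the last inequality, multiply over $i$, and iterate over $t$. With~\eqref{eq:block}, we obtain on $\mathsf S_k$, conditionally on the past,
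\begin{equation}\label{eq:blockexp}
\E\big[\one_{\mathsf S_{k+L}}e^{\lambda u}\big]\le\exp\big(-NL(\psi^*-2\varepsilon)\big).
\end{equation}

The function $\Psi(e)=\frac\eta2(e_0-e)_+^2$ has an $\eta$-Lipschitz derivative, equal to $-\lambda$ at the start of the block. Since $|u|\le\ell$,
\[
\Psi(e-u)\le\Psi(e)+\lambda u+\eta\ell^2/2\le\Psi(e)+\lambda u+\varepsilon NL.
\]
By~\eqref{eq:blockexp}, the sequence $\one_{\mathsf S_{jL}}\exp(\Psi(e(jL))+jNL\psi)$, $j\ge0$, is a supermartingale. It starts at $1$, and $\Psi\ge0$. Therefore $\PP(\mathsf S_{jL})\le e^{-jNL\psi}$ for all $j$, which proves~(ii).
\end{proof}

\begin{proof}\textbf{(Proposition~\ref{pr:gap})}
A centralized controller can send all subsystems to a least frequently jammed channel. At most a fraction $1/n$ of them then fail, under any wiring. So $\delta_N\le1/n$ for all $N$, and $\gamma^*\le1/n$ by Theorem~\ref{th:main}.

For the lower bound, suppose that the most popular channel is chosen by $M$ subsystems. Then some wiring at time $2$ makes at least $\min\{N,2(N-M)\}$ subsystems fail. If $M\le N/2$, sort the subsystems by channel and shift them cyclically by $M$. Otherwise, swap each subsystem outside the majority with a distinct member of the majority.

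Assume that local controllers have worst-case risk at most $\delta<2/3$ along a sequence of sizes. Fix the initial modes. Let $q_j$ be the average over $i$ of the law of $p_i(1)$ given $x_i(0)=(0,j)$. Passing to a subsequence, we may assume that these laws converge, and we denote the limits by $q_j$ as well.

Draw the jammed channels independently with a common law $\pi$. The choices $p_i(1)$ are then independent, and their empirical law converges in probability to $q=\sum_j\pi(j)q_j$. The risk averaged over these initial states is at most $\delta$. By the wiring above,
\begin{equation}\label{eq:major}
\max_cq(c)\ge1-\delta/2\qquad\text{for every }\pi.
\end{equation}
For $\pi$ concentrated at $j$, we also have $q_j(j)\le\delta<1-\delta/2$. So there is a channel $c(j)\ne j$ with $q_j(c(j))\ge1-\delta/2$.

Put $j'=c(1)$, so that $c(j')\ne c(1)$. For $\pi$ uniform on $\{1,j'\}$, every channel has mass at most $1/2+\delta/4$ under $q$. This is less than $1-\delta/2$, which contradicts~\eqref{eq:major}.

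Finally, an RPBC with $|Q_k|=1$ for all $k$ defines a controller of the local kind just considered. By Theorem~\ref{th:sound}, its level is at least $2/3$.
\end{proof}

\end{document}
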